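# Globally Uniting Two Output-Feedback Controllers Can Force Overshoot Beyond Every Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniting of a local and a global output-feedback controller when only the two closed loops are assumed to be output-to-state stable. Sanfelice and Prieur solved this problem semi-globally. We determine the worst-case cost of a global solution. We construct smooth, forward complete plants of order four that satisfy their assumptions. For these plants, any causal output feedback that achieves global convergence has an overshoot that eventually exceeds every iterate of a function, at least quadratic, that bounds the gains of both loops. The threshold is exact: under the same assumptions and a condition on existence of solutions, a hybrid supervisor meets any bound above it for large initial states. For one plant with quartic growth, overshoot and settling time exceed every tower of exponentials of fixed height. Its optimal settling time from radius $r$ is a tower of height $\log^*r+(4+o(1))\sqrt{\log^*r}$, in the sense of the limit superior. For another plant, with cubic growth, no well-posed hybrid output feedback globally asymptotically stabilizes the target together with a compact set of controller states.

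## I. Introduction

### Background and Motivation

A uniting scheme combines a controller that works near the target with one that brings the state there from far away. With state feedback, this is done by hysteresis [1], [2]. With output feedback, the switching logic has to estimate the size of the state. Prieur and Teel [3] obtained a global solution for plants that are input-output-to-state stable (IOSS), a property that provides one norm estimator valid for all inputs. The later design in [4] also relies on IOSS.

Sanfelice and Prieur [5] allowed hybrid controllers with different attractors, and required only that each closed loop be output-to-state stable (OSS) [6]. Their estimators are restarted at every switch, and a timer compensates for the lost information. The timer threshold depends on a bound on the initial state, so the result is semi-global.

The negative results that we know of do not show what it costs to remove this restriction. Separation principles are also semi-global [7], [8], but the classical obstruction there is a finite escape that the output does not reveal [9]. A constant dwell time can fail for nonlinear switched systems [10], which says nothing about other controllers, and the remedy in [11] uses the state. For unknown linear plants, the transient cost of finding a controller can be exponential in the dimension [12]; see [13] for recent bounds in supervisory control.

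In this paper, the plant

$$\mathcal P:\quad \dot\xi=f_p(\xi,u),\qquad \xi\in\mathbb R^{n_p},\tag{1}$$

is known exactly. We ask what any output feedback can achieve under the assumptions of [5] when no bound on $\xi(0)$ is available.

### Contributions

We construct plants in which a hidden state decays under either controller but is amplified by each passage from one controller to the other. A visit to the target shows whether the hidden state is still large. A second visit requires a further amplification. This gives the following results.

- *A lower bound for all output feedbacks.* Iterates of one function $\rho$ bound the gains of our two loops and the overshoot of a semi-global supervisor. The overshoot of every globally regulating causal feedback eventually exceeds every iterate of $\rho$ (Theorem 3.6). A vector field with quartic growth gives $\rho=\exp$.
- *Exactness.* For every system satisfying the assumptions of [5] and the existence condition (E) below, any bound above this threshold is attainable for large initial states (Theorem 3.8). On our plants, no global controller is close to optimal (Corollary 3.9).
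- *No uniform decay estimate.* For a subfamily that includes a plant with cubic growth, the compact attractor in [5, Theorem 3.5] cannot be made globally asymptotically stable by any well-posed hybrid controller. Nor can semi-global controllers share one $\mathcal{KL}$ estimate (Theorem 3.11).
- *Optimal settling time.* For the quartic plant, not knowing the initial radius $r$ costs $(4+o(1))\sqrt{\log^*r}$ additional exponentials along a sequence of radii, and need never cost more (Theorem 4.1).

Our plants are $C^\infty$ but not analytic. Their input saturates, and their output does not determine their state.

The supervisor in the upper bounds is that of [5] with a growing timer threshold. Lengthening successive trials is an old device in adaptive control [14]. Corollary 3.9 is analogous to Blum's speed-up theorem [15], and the square root in Theorem 4.1 comes from a trade-off like that in the folklore two-egg search puzzle.

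### Organization of the paper

Section II recalls the hybrid framework. Section III contains the construction and the general results. Section IV applies them to two examples.

We write $|x|_{\mathcal A}$ for the Euclidean distance from $x$ to a set $\mathcal A$, and $g^{[k]}$ for the $k$-fold iterate of $g$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. We set $E_n=\exp^{[n]}(1)$ and $\log^*s=\min\{n\in\mathbb N: s\le E_n\}$, with $\log^*\infty=\infty$.

A *gain* is a continuous, strictly increasing function $\rho:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\rho(s)\ge s^2$ for all large $s$. A function $g$ is *$\rho$-bounded* if, for some $k$, $g(s)\le\rho^{[k]}(s)$ for all large $s$. It *outgrows $\rho$* if, for every $k$, $g(s)\ge\rho^{[k]}(s)$ for all large $s$. Sums, products and compositions of nondecreasing $\rho$-bounded functions are $\rho$-bounded.

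## II. Hybrid Systems Preliminaries

We use the framework of [16], with the solution concept of [5]. A hybrid system is written

$$\dot\chi\in F(\chi)\quad \chi\in C,\qquad\qquad \chi^+\in G(\chi)\quad \chi\in D.$$

A solution $\chi(t,j)$ starts in $C\cup D$ and is indexed by ordinary time $t$ and the number of jumps $j$. It jumps only from $D$. It lies in $C$ on each interval of flow, except possibly at the right endpoint. It is *complete* if its domain is unbounded, and *maximal* if it cannot be extended.

The system is *well posed* if $C$ and $D$ are closed, $F$ and $G$ are outer semicontinuous and locally bounded, $F$ has nonempty convex values on $C$, and $G$ has nonempty values on $D$. A compact set $\mathcal A$ is *globally asymptotically stable* if it is stable and every maximal solution is complete and converges to it. In that case, if the system is well posed, [16, Theorem 7.12] gives $\beta\in\mathcal{KL}$ such that all solutions satisfy

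$$|\chi(t,j)|_{\mathcal A}\le\beta(|\chi(0,0)|_{\mathcal A},\,t+j).\tag{2}$$

## III. The Cost of Uniting Two Output-Feedback Controllers Globally

### A. Problem statement and assumptions

For $i=0,1$, let $\mathcal K_i$ be a hybrid controller with state $\zeta\in\mathbb R^{n_c}$ that measures $h_i(\xi)$. The closed loop $(\mathcal P,\mathcal K_i)$ has flow set $C_i$ and jump set $D_i$, and its jumps leave $\xi$ unchanged. The following is Assumption 3.1 of [5], with OSS expressed through the Lyapunov functions used there.

**Assumption 3.1.** The maps $f_p,h_0,h_1$ are continuous and both closed loops are well posed. There are compact sets $\mathcal A_i\subset\mathbb R^{n_p}$ and $\Phi_i\subset\mathbb R^{n_c}$, with $h_i=0$ on $\mathcal A_i$, such that the following hold.

1. There are smooth functions $V_i$, functions $\alpha_{i,1},\alpha_{i,2}\in\mathcal K_\infty$ and $\gamma_i\in\mathcal K$, and constants $\varepsilon_i\in(0,1]$ with
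$$\begin{aligned}
&\alpha_{i,1}(|(\xi,\zeta)|_{\mathcal A_i\times\Phi_i})\le V_i(\xi,\zeta)\le\alpha_{i,2}(|(\xi,\zeta)|_{\mathcal A_i\times\Phi_i}),\\
&\dot V_i\le-\varepsilon_iV_i+\gamma_i(|h_i(\xi)|)\quad\text{on }C_i,\\
&V_i^+\le(1-\varepsilon_i)V_i+\gamma_i(|h_i(\xi)|)\quad\text{on }D_i.
\end{aligned}\tag{3}$$
2. The set $\mathcal A_0\times\Phi_0$ is stable for $(\mathcal P,\mathcal K_0)$. For some $\varepsilon_{0,b}>0$, every maximal solution from $\{V_0\le\varepsilon_{0,b}\}$ is complete and converges to this set.
3. Every maximal solution to $(\mathcal P,\mathcal K_1)$ is complete and converges to $\mathcal A_1\times\Phi_1$.
4. There are $\varepsilon_{0,a}\in(0,\varepsilon_{0,b})$ and $\varepsilon_{1,b}>0$ such that $\gamma_0(|h_0(\xi)|)<\varepsilon_0\varepsilon_{0,a}$ along every solution to $(\mathcal P,\mathcal K_0)$ from $\Gamma\times\Phi_0$, where
$$\Gamma=\{\xi: V_1(\xi,\zeta)\le\varepsilon_{1,b}\text{ for some }\zeta\in\Phi_1\}.$$

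For the upper bound, the controllers must not stop prematurely. The next condition ensures this, and it is automatic for continuous-time controllers defined everywhere.

**(E)** $\mathbb R^{n_p}\times\Phi_i\subset C_i\cup D_i$ for $i=0,1$, and every bounded maximal solution to $(\mathcal P,\mathcal K_0)$ is complete.

Let $\mu_1(r)$ be the supremum of $|\xi|$ along solutions to $(\mathcal P,\mathcal K_1)$ from $\{|\xi|\le r\}\times\Phi_1$. We say that *the data are $\rho$-bounded* if $\alpha_{i,1}^{-1}$, $\alpha_{i,2}$, $\gamma_i$ and $\mu_1$ are $\rho$-bounded.

The lower bounds apply to a much larger class than supervisors. An *output feedback* is specified by its set of *histories*. A history consists of a measurement $y$, a measurable input $u$, and any record of internal variables, on an interval $[0,T]$ or $[0,\infty)$. Initial pieces of histories are histories. A *closed-loop solution* is a history together with a solution of (1) that has input $u$ and output $y$.

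The feedback is *globally regulating* if a closed-loop solution exists from every plant state, and every closed-loop solution on a compact interval extends to one on $[0,\infty)$ with $|\xi(t)|_{\mathcal A_0}\to0$. Time-varying, discontinuous and infinite-dimensional causal laws are allowed, and the designer may choose their initial state.

The *overshoot* and the *settling time* are

$$\mathsf M(r)=\sup|\xi(t)|,\qquad \mathsf T(r)=\sup\{t:|\xi(t)|_{\mathcal A_0}\ge1\},$$

where the suprema also run over all closed-loop solutions with $|\xi(0)|\le r$. Our problem is the following.

$(\star)$ Under Assumption 3.1 with $\rho$-bounded data, which bounds on $\mathsf M$ can a globally regulating output feedback guarantee?

### B. Construction of the plants

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $w\in\mathbb R$ and $x\in\mathbb R^2$, put

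$$a_0(w)=\theta(w-91)\,\theta(94-w),\qquad a_1(w)=a_0(w-4),\qquad \sigma(x)=\theta(|x|^2-1)\,\theta(2+x_1).$$

Thus $a_0$ vanishes outside $(91,94)$ and equals $1$ on $[92,93]$. Likewise, $a_1$ vanishes outside $(95,98)$ and equals $1$ on $[96,97]$.

The plant has state $\xi=(w,p,x)\in\mathbb R^4$, input $u\in\mathbb R$, and measured output $y=(w,p)$:

$$\begin{aligned}
\dot w&=-w+100\,\theta(u),\\
\dot p&=-p+9b,\qquad b:=1-\theta(w-98)-\theta(91-w)\,\theta(3-p)\,(1-\sigma(x)),\\
\dot x&=-x+a_0(w)F_0(x)+a_1(w)F_1(x).
\end{aligned}\tag{4}$$

The target is $\mathcal A_0=\{0\}$. The variable $p$ acts as a latch. A large hidden state $x$ can set it, and it can be cleared only by moving $w$ above $98$.

Let $S=\{y:w\le91,\ p\le3\}$, with interior $S^\circ$. Since $0\le b\le1$, three properties follow directly from (4).

- **(P1)** The rectangle $[0,100]\times[0,9]$ is forward invariant for $y$, and $-w\le\dot w\le100-w$. In this rectangle, crossing $[92,93]$ or $[96,97]$ takes at least $1/100$ units of time.
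- **(P2)** The state $x$ affects $\dot y$ only through $\sigma(x)$, and only when $y\in S^\circ$. In a closed-loop solution, $x$ may therefore be replaced by any solution $\tilde x$ of the $x$-equation with the same $w$, provided that $\sigma(\tilde x)=\sigma(x)$ whenever $y\in S^\circ$.
- **(P3)** If $w\le98$, and either $\sigma(x)=1$ or $y\notin S^\circ$, then $\dot p=9-p$.

**Definition 3.2 (amplifier).** Smooth maps $F_0,F_1:\mathbb R^2\to\mathbb R^2$ form an *amplifier with gain $\rho$* if the following hold for $i=0,1$.

**(A1)** There are smooth functions $U_i$ and a smooth, convex, $\rho$-bounded $\psi\in\mathcal K_\infty$ such that, for all $x$ and all $a\in[0,1]$,

$$|x|^2\le U_i(x)\le\psi(|x|^2),\qquad\langle\nabla U_i(x),-x+aF_i(x)\rangle\le-U_i(x).$$

**(A2)** For every continuous $w(\cdot)$, the quadrant $Q=\mathbb R_{\ge0}^2$ is forward invariant for the $x$-equation. There are $c>0$ and $C^1$ functions $L_i:Q\to\mathbb R_{\ge0}$, independent of $w$, with $L_0(x)\le x_1+x_2$ and $L_0(r,0)=r$. Along solutions in $Q$, they satisfy $\dot L_i\ge-L_i$ and

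$$a_i(w)=1\text{ on }[t-\tfrac1{100},t]\quad\Longrightarrow\quad L_{1-i}(x(t))\ge c\,\rho\big(L_i(x(t))\big)-1.\tag{5}$$

**Example 3.3.** Let $\rho$ be a smooth odd function whose restriction to $\mathbb R_{\ge0}$ is a convex gain. Take

$$F_0(x)=(0,\rho(x_1)),\qquad F_1(x)=(\rho(x_2),0).$$

By symmetry it suffices to check $i=0$. Let $U_0=|x|^2+\rho(x_1)^2$ and $\psi(v)=(1+\rho(1)^2)v+\rho(v)^2$. The bounds in (A1) hold because $\rho(s)\le\rho(1)s$ on $[0,1]$ and $\rho(s)\le\rho(s^2)$ for $s\ge1$. Convexity gives $x_1\rho(x_1)\rho'(x_1)\ge\rho(x_1)^2$, so the derivative in (A1) is at most

$$-2|x|^2+2|x_2\rho(x_1)|-2\rho(x_1)^2\le-U_0.$$

The quadrant is invariant, and $L_0=x_1$, $L_1=x_2$ satisfy $\dot L_i\ge-L_i$ there. If $a_0=1$ on $[t-\frac1{100},t]$, then $x_1$ is nonincreasing on that interval. Hence

$$x_2(t)\ge(1-e^{-1/100})\,\rho(x_1(t))\ge\rho(x_1(t))/200,\tag{6}$$

which gives (5). △

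**Example 3.4.** The polynomial maps

$$F_0(x)=x_1^3\,(-1,\ 1+x_2),\qquad F_1(x)=x_2^3\,(1+x_1,\ -1)$$

form an amplifier with gain $\rho=\exp$. Take

$$U_0=(1+x_2^2)e^{2x_1^2}-1,\qquad L_0=x_1+\ln(1+x_2),\qquad\psi(v)=e^{2v}-1,$$

and define $U_1,L_1$ by exchanging the coordinates. The bounds in (A1) follow from $1+v\le e^v$. The derivative in (A1) equals

$$e^{2x_1^2}\Big[-4(1+x_2^2)(x_1^2+ax_1^4)-2x_2^2+2ax_1^3x_2(1+x_2)\Big].$$

Since $|2x_2(1+x_2)|\le3(1+x_2^2)$ and $|x_1|^3\le(x_1^2+x_1^4)/2$, it is at most $-e^{2x_1^2}(2x_1^2+x_2^2)\le-U_0$.

On the boundary of $Q$ the vector field does not point outward, so $Q$ is invariant. On $Q$, the derivative of $L_0$ is zero along $F_0$ and nonnegative along $F_1$. Along $-x$ it is $-x_1-x_2/(1+x_2)\ge-L_0$.

Finally, suppose that $a_0=1$ on $[t-\frac1{100},t]$. Then $\dot x_1\le-x_1^3$ there, so $x_1(t)\le\sqrt{50}<8$. At time $t$,

$$L_1\ge x_2=e^{L_0-x_1}-1\ge e^{-8}e^{L_0}-1.$$

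Thus (5) holds with $c=e^{-8}$. △

**Proposition 3.5.** *For any amplifier with gain $\rho$, the plant (4) is forward complete for all measurable inputs. It satisfies Assumption 3.1 and (E), with $\rho$-bounded data, for the static controllers $\mathcal K_0:u=0$ and $\mathcal K_1:u=1$, with*

$$h_0=\theta(p-1),\qquad h_1=0,\qquad\mathcal A_0=\{0\},\qquad\mathcal A_1=\{(100,0,0,0)\}.$$

*Proof.* The variables $w$ and $p$ solve stable linear equations with bounded forcing. By uniform continuity of $w$, a compact time interval splits into finitely many pieces, on each of which $a_0$ or $a_1$ vanishes. On each piece, $U_1$ or $U_0$ is nonincreasing. This proves forward completeness.

Let $\nu=\theta(w-94)$ and

$$W_0=(1-\nu)U_0+\nu\,\psi(U_1),\qquad W_1=(1-\nu)\,\psi(U_0)+\nu U_1.$$

By (A1), $U_i\le\psi(U_{1-i})$ and $|x|^2\le W_i\le\psi^{[2]}(|x|^2)$. Also, $a_1=0$ where $\nu<1$, and $a_0=0$ where $\nu>0$. Under $u=0$ we have $\dot\nu\le0$, and under $u=1$ we have $\dot\nu\ge0$. Together with $v\psi'(v)\ge\psi(v)$, these facts give $\dot W_i\le-W_i$ under $\mathcal K_i$.

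Define

$$V_i=p^2+162\big((w-100\,i)^2+W_i\big).$$

The bounds in (3) hold with $\alpha_{i,1}(s)=s^2$ and $\alpha_{i,2}(s)=162(s^2+\psi^{[2]}(s^2))$. We have $\frac{d}{dt}p^2\le-p^2+81b^2$. Moreover,

$$b^2\le w^2+|x|^2+h_0,\qquad b^2\le(w-100)^2,$$

because $b=0$ whenever either right-hand side is less than $1$. It follows that

$$\dot V_0\le-\tfrac12V_0+81h_0\ \text{ under }\mathcal K_0,\qquad\dot V_1\le-\tfrac12V_1\ \text{ under }\mathcal K_1.$$

This proves items 1 and 3, with $\varepsilon_i=1/2$ and $\gamma_i(s)=81s$. It also gives $\mu_1(r)\le100+\alpha_{1,2}(r+100)^{1/2}$, so the data are $\rho$-bounded. Under $\mathcal K_0$, $\dot\xi=-\xi$ on the unit ball, so item 2 holds with $\varepsilon_{0,b}=1$.

For item 4, take $\varepsilon_{0,a}=1/2$. Choose $\varepsilon_{1,b}$ so small that $w\ge99$, $|p|\le1/11$ and $W_0\le1$ on $\Gamma$. Along a solution to $(\mathcal P,\mathcal K_0)$ from $\Gamma$, we have $|x|\le1$ and hence $\sigma=0$. As long as $p\le2$, the term $b$ vanishes except while $90<w<99$, which lasts $\ln(11/10)$ units of time. Therefore

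$$p\le\tfrac1{11}+9\big(1-\tfrac{10}{11}\big)<1$$

at all times, and $h_0\equiv0$. Condition (E) holds because both controllers flow everywhere. ∎

### C. A lower bound for every output feedback

We now state the main result. The feedback may use all of $y=(w,p)$ at all times, which is more information than $h_0$ and $h_1$ provide.

**Theorem 3.6 (overshoot beyond all iterates).** *Consider (4) with an amplifier of gain $\rho$. For every globally regulating output feedback, both $\mathsf M$ and $e^{\mathsf T}$ outgrow $\rho$.*

*Proof.* Let $\xi^r=(0,0,r,0)$ for $r>0$. Call a history *saturated* if $y(0)=0$ and $y$ solves the first two equations of (4) with $\sigma$ replaced by $1$. Given a history, let $x^r$ be the solution of the $x$-equation from $(r,0)$ driven by its $w$.

By (A2), $x^r$ stays in $Q$, where $|x|\ge L_0/\sqrt2$ and $\dot L_0\ge-L_0$. Hence

$$L_0(x^r(s))\ge9\quad\Longrightarrow\quad|x^r|\ge2\ \text{ and }\ \sigma(x^r)=1\ \text{ on }[s,s+1].\tag{7}$$

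The next lemma extracts from the feedback one schedule of round trips, independent of $r$. For $N\ge1$, put

$$\varphi_N(s)=N^{-1}\max\{0,\ c\,\rho(s/N)-1\}.$$

**Lemma 3.7.** *There are times $t_0=0$, $t_{n+1}\ge t_n+1$, and saturated histories $H_n$ on $[0,t_n]$, each extending the previous one, such that $\Lambda_n(r):=L_0(x^r(t_n))$ has the following properties.*

1. *If $\Lambda_i(r)\ge9$ for all $i\le n$, then $H_{n+1}$ and $x^r$ form a closed-loop solution from $\xi^r$, and $\mathsf T(r)\ge t_{n+1}$.*
2. *If $N\ge e^{t_{n+1}}$, then $\Lambda_{n+1}(r)\ge\varphi_N^{[2]}(\Lambda_n(r))$.*

*Proof of the lemma.* Let $H_0$ be the piece on $[0,0]$ of a closed-loop solution from $\xi^1$. Suppose that $H_n$ has been constructed, with $y(t_n)\in S$. Choose $r'\ge9e^{t_n}$. By (7), $H_n$ and $x^{r'}$ form a closed-loop solution. Extend it to one that converges to zero. Again by (7), $\sigma=1$ on $[0,t_n+1]$.

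Let $t_{n+1}$ be the first time $t\ge t_n+1$ with $y(t)\in S$. It exists because $S$ is a closed neighborhood of $0$. Let $H_{n+1}$ be the history up to that time. By construction,

$$y(t)\notin S\qquad\text{for }t\in[t_n+1,t_{n+1}).\tag{8}$$

Hence $H_{n+1}$ is saturated, by (P2).

Under the hypothesis of item 1, (7) gives $\sigma(x^r)=1$ on $[t_i,t_i+1]$ for every $i\le n$. At the other times in $[0,t_{n+1})$, the value of $\sigma$ is irrelevant, by (8). So $H_{n+1}$ and $x^r$ form a closed-loop solution. On $[t_n,t_{n+1})$, either $|x^r|\ge2$ or $y\notin S$. Thus $\mathsf T(r)\ge t_{n+1}$.

For item 2, suppose that $w\le98$ throughout $[t_n,t_{n+1}]$. Then (P1) and (P3) give $p(t_{n+1})\ge9(1-e^{-1})>3$, contradicting $y(t_{n+1})\in S$. So $w$ rises from at most $91$ to above $98$. It completes a crossing of $[92,93]$ at some time $s'$, and a crossing of $[96,97]$ at a later time $s''$.

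Over any subinterval of $[0,t_{n+1}]$, each $L_i$ decreases by a factor of at most $N$. Applying (5) at $s'$ and at $s''$ gives

$$L_1(x^r(s'))\ge\varphi_N(\Lambda_n(r)),\qquad\Lambda_{n+1}(r)\ge\varphi_N\big(L_1(x^r(s'))\big).$$

Since $\varphi_N$ is nondecreasing, item 2 follows. ∎

We return to the theorem. Fix $k\ge1$, and put $n=3k$ and $N=e^{t_n}$. These numbers do not depend on $r$. For $r\ge9N$ we have $\Lambda_i(r)\ge9$ for all $i\le n$. The lemma therefore gives a closed-loop solution from $\xi^r$ with

$$L_0(x(t_n))\ge\varphi_N^{[6k]}(r).$$

Since $\varphi_N(s)/s\to\infty$, for all large $s$ we obtain in turn

$$\varphi_N(s)\ge Ns,\qquad\varphi_N^{[2]}(s)\ge\frac{c\,\rho(s)}{2N},\qquad\varphi_N^{[3]}(s)\ge\rho(s).$$

Thus $L_0(x(t_n))\ge\rho^{[2k]}(r)\ge2\rho^{[k]}(r)$ for all large $r$. Extend this solution to $[0,\infty)$. It satisfies

$$|\xi(t)|\ge e^{-(t-t_n)}\rho^{[k]}(r)\qquad\text{for all }t\ge t_n.$$

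Hence $\mathsf M(r)\ge\rho^{[k]}(r)$ and $e^{\mathsf T(r)}\ge\rho^{[k]}(r)$ for all large $r$. ∎

The proof uses only solutions from the points $\xi^r$. Along them $|x(t)|\ge re^{-t}/\sqrt2$, so convergence forces $t\to\infty$. The bound therefore also covers hybrid controllers for which completeness and convergence are required only in hybrid time.

### D. A design that attains the threshold

We return to a general system satisfying Assumption 3.1. Let

$$\varepsilon_{1,a}=\tfrac12\,\alpha_{1,1}\big(\alpha_{1,2}^{-1}(\varepsilon_{1,b})\big),$$

and let $(\tau_k^*)_{k\in\mathbb N}$ be positive dwell times. The supervisor has a norm estimator $z\ge0$, a timer $\tau\ge0$, a mode $q\in\{0,1\}$ and a counter $k\in\mathbb N$. Define

$$\begin{aligned}
C_s&=\{q=0,\ z\le\varepsilon_{0,a}\}\cup\{q=1,\ z\ge\varepsilon_{1,a}\}\cup\{q=1,\ \tau\le\tau_k^*\},\\
D_s&=\{q=0,\ z\ge\varepsilon_{0,a}\}\cup\{q=1,\ z\le\varepsilon_{1,a},\ \tau\ge\tau_k^*\}.
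\end{aligned}$$

- In $C_s$, the pair $(\xi,\zeta)$ flows and jumps as in $(\mathcal P,\mathcal K_q)$, while $q$ and $k$ stay constant. During these flows and jumps, respectively,
$$\dot z=-\varepsilon_qz+\gamma_q(|h_q(\xi)|),\quad\dot\tau=q;\qquad z^+=(1-\varepsilon_q)z+\gamma_q(|h_q(\xi)|),\quad\tau^+=\tau+q.$$
- From $D_s$, the supervisor can *switch*:
$$\xi^+=\xi,\quad\zeta^+\in\Phi_{1-q},\quad z^+=\tau^+=0,\quad q^+=1-q,\quad k^+=k+1-q.$$

The closed loop is well posed. We initialize it with $\zeta\in\Phi_0$ and $z=\tau=q=k=0$.

**Theorem 3.8 (matching upper bound).** *Suppose that Assumption 3.1 and (E) hold with $\rho$-bounded data, and that $B$ outgrows $\rho$. The dwell times can be chosen so that, with the initialization above:*

1. *every maximal solution is complete, switches finitely often, and has $(\xi,\zeta)$ converging to $\mathcal A_0\times\Phi_0$;*
2. *for all large $r$, $|\xi(0,0)|\le r$ implies $|\xi(t,j)|\le B(r)$ for all $(t,j)$;*
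3. *solutions that start close enough to $\mathcal A_0$ never switch, so the stability provided by $\mathcal K_0$ is retained.*

*Proof.* The switches divide a solution into *phases*. Suppose that a phase starts with $V_q=v$. Subtracting the dynamics of $z$ from (3) shows that, after an elapsed hybrid time $s$ (flow time plus number of jumps),

$$V_q\le z+e^{-\varepsilon_qs}v.\tag{9}$$

Let $d=\max\{|\xi|:\xi\in\mathcal A_0\cup\mathcal A_1\}$. In mode $0$, the plant state moves only while $z\le\varepsilon_{0,a}$. By (9) and the definition of $\mu_1$, any phase that starts with $|\xi|\le r$ satisfies $|\xi|\le\mu(r)$ throughout, where

$$\mu(r)=\max\Big\{r,\ \mu_1(r),\ d+\alpha_{0,1}^{-1}\big(\varepsilon_{0,a}+\alpha_{0,2}(r+d)\big)\Big\}.$$

This function is nondecreasing and $\rho$-bounded. We can therefore choose $R_1<R_2<\cdots\to\infty$ with $B(r)\ge\mu^{[2n+3]}(r)$ for all $r\ge R_n$. For $n\ge1$, choose $\tau_n^*$ so that

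$$e^{-\varepsilon_1\tau_n^*}\,\alpha_{1,2}\big(\mu^{[2n-1]}(R_n)+d\big)\le\varepsilon_{1,a}.\tag{10}$$

Let $|\xi(0,0)|\le r\le R_n$. Phase $2n$, if it occurs, has $q=1$ and $k=n$, and starts with $|\xi|\le\mu^{[2n-1]}(R_n)$. If it ends, (9) and (10) give $V_1\le2\varepsilon_{1,a}$ at its end. Then $|\xi|_{\mathcal A_1}\le\alpha_{1,2}^{-1}(\varepsilon_{1,b})$, so $\xi\in\Gamma$. By item 4 of Assumption 3.1, $z<\varepsilon_{0,a}$ throughout the next phase, and no further switch occurs.

There are thus at most $2n+1$ phases, and $|\xi|\le\mu^{[2n+1]}(r)$ throughout. For $R_{n-1}<r\le R_n$ with $n\ge2$, this is at most $B(r)$. Item 2 follows.

Now consider the last phase of a maximal solution. Since $\xi$ is bounded, so is $z$, and by (9) so is $\zeta$. If the solution were not complete, its domain would therefore have a last point, at which the state is outside $D_s$. The complement of $D_s$ is relatively open and contained in $C_s$. Condition (E) and item 3 of Assumption 3.1 allow $(\xi,\zeta)$ to be continued, which contradicts maximality.

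If the last phase had $q=1$, then $h_1(\xi)\to0$, $z\to0$ and $\tau\to\infty$, so the state would leave $C_s$. Hence $q=0$ and $z\le\varepsilon_{0,a}$ in the last phase. By (9), eventually $V_0\le\varepsilon_{0,b}$, and item 1 follows.

Finally, if $\xi(0,0)$ is close to $\mathcal A_0$, stability under $\mathcal K_0$ keeps $\gamma_0(|h_0(\xi)|)<\varepsilon_0\varepsilon_{0,a}$. Then $z<\varepsilon_{0,a}$ at all times, which proves item 3. ∎

Theorems 3.6 and 3.8 together answer $(\star)$.

**Corollary 3.9 (exact threshold and speed-up).** *Consider (4) with an amplifier of gain $\rho$.*

1. *Some globally regulating output feedback satisfies $\mathsf M(r)\le B(r)$ for all large $r$ if and only if $B$ outgrows $\rho$.*
2. *For each globally regulating output feedback and each $k$, there is another whose overshoot $\widetilde{\mathsf M}$ satisfies $\rho^{[k]}(\widetilde{\mathsf M}(r))\le\mathsf M(r)$ for all large $r$.*

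*Proof.* For the controllers of Proposition 3.5, the supervisor uses only $y$ and its solutions jump finitely often, so it is globally regulating. Item 1 follows from the two theorems. For item 2, apply item 1 to $B=(\rho^{[k]})^{-1}\circ\mathsf M$, which outgrows $\rho$ by Theorem 3.6. ∎

**Remark 3.10.** Suppose that a bound $R$ on the initial state is known, and use the constant dwell time given by (10) with $n=1$ and $R_1=R$. There are at most three phases, so $\mathsf M(r)\le\mu^{[3]}(r)$ for $r\le R$. This bound is $\rho$-bounded and independent of $R$. The cost in Theorem 3.6 is therefore due to not knowing $R$.

### E. Nonexistence of uniform decay estimates

The counter in Theorem 3.8 is never reset, so that theorem does not provide a compact attractor as [5] does. In general, no controller can provide one.

Consider any hybrid controller whose data depend only on $y$ and on its own state $\eta$, of any finite dimension. Write $\chi=(\xi,\eta)$. No regularity is assumed.

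**Theorem 3.11 (no common $\mathcal{KL}$ estimate).** *Consider (4) with the amplifier of Example 3.3. For every $\beta\in\mathcal{KL}$ there is $R_\beta$ such that, for $R\ge R_\beta$, no hybrid controller and set $\mathcal A=\{0\}\times\Phi$ satisfy both of the following.*

- *(a) There is a solution with $y(0,0)=(1,0)$ and $|\chi(0,0)|_{\mathcal A}\le R$.*
- *(b) Every maximal solution with $|\chi(0,0)|_{\mathcal A}\le R$ is complete and satisfies (2).*

*In particular, no well-posed closed loop that has solutions from every plant state has a globally asymptotically stable compact set $\{0\}\times\Phi$.*

*Proof.* Suppose that (a) and (b) hold. We use the negative quadrant, where $\sigma$ stays zero until $|x_1|$ has decayed to $2$. This delay gives the controller time to return near $\Phi$ before each failure.

Put $X=-x$. Since $\rho$ is odd, $X$ satisfies the same equation as $x$, and

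$$\sigma=\theta(|X|^2-1)\,\theta(2-X_1).$$

All solutions below have $y\in(0,100]\times[0,9]$. Since $\dot w\ge-w$, those that converge to $\mathcal A$ have unbounded ordinary time. We suppress $j$ from the notation.

Call a state *primed at level $m$* if it belongs to $C\cup D$ and

$$y\in(0,100]\times[0,9],\qquad|(y,\eta)|_{\{0\}\times\Phi}\le1,\qquad X=(2,m).$$

Put $R'=\beta(22,0)$, and fix $T\ge1$ with $\beta(R',T)\le1$. Assume that $R\ge\max\{22,R'\}$. We show that, for some $m_0\ge20$ depending only on $T$ and $\rho$, each primed state of level $m\ge m_0$ leads to a primed state of level at least $2m$.

*Step 1: the latch is set.* Take a maximal solution from the same $(y,\eta)$, but with $X=(2,20)$. It starts within distance $22$ of $\mathcal A$. Stop it at the first time $s$ at which $w=95$ or $t=2$.

On $[0,s]$ we have $a_1=0$, so $X_1=2e^{-t}$ and $X_2\ge20e^{-2}>2$. Thus $\sigma=\theta(2-2e^{-t})$. The same formula holds with $X(0)=(2,m)$. By (P2), this trajectory of $(y,\eta)$ also belongs to a solution from the primed state.

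We claim that $p(s)>3$. If $s=2$, then $\sigma=1$ on $[1,2]$, and (P3) gives $p(s)\ge9(1-e^{-1})$. If $w(s)=95$, then by (P1) at least $\ln(9/5)$ units of time have passed since $w$ last equaled $91$, and (P3) gives $p(s)\ge4$. The solution from the primed state therefore reaches a point with

$$p>3,\qquad w\le95,\qquad|(y,\eta)|_{\{0\}\times\Phi}\le R',\qquad X_2\ge me^{-2}.$$

*Step 2: the controller returns within a fixed time.* Restart the clock at this point. Take a maximal solution from the same $(y,\eta)$ with $x=0$. Along it $x\equiv0$ and $\sigma\equiv0$, and $|(y,\eta)|_{\{0\}\times\Phi}\le1$ for $t\ge T$. By (P3), $p$ stays above $3$ until the first time $t'$ at which $w=98$. Since $p(T)\le1$, this time exists and $t'<T$.

Drive the actual $X$ by this $w$. Before $t'$, the variable $w$ crosses $[96,97]$. Apply (6) with the coordinates exchanged. For large $m$, we obtain

$$X_1(t)\ge\frac{e^{-T}}{200}\,\rho(me^{-2-T})\ge\kappa m^2\ge2\quad\text{on }[t',T],\qquad\kappa:=\frac{e^{-4-3T}}{200}.$$

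After time $T$ we have $w\le1$, so $\dot X=-X$. Let $t''\ge T$ be the time at which $X_1=2$. On $[0,t']$ we have $y\notin S$, and on $[t',t'']$ the actual value of $\sigma$ is zero. By (P2), we have constructed a solution up to time $t''$. Its final state is primed at level $2X_2(T)/X_1(T)$.

*Step 3: the level grows.* After the last time in $[0,T]$ at which $w=93$, the variable $w$ crosses $[92,93]$, and $X_1$ only decreases. By (6), for large $m$,

$$X_2(T)\ge\frac{e^{-T}}{200}\,\rho(X_1(T))\ge\frac{e^{-T}}{200}\,X_1(T)^2.$$

The new level is thus at least $e^{-T}\kappa m^2/100$, which is at least $2m$ for large $m$. This determines $m_0$.

Let $R_\beta=\max\{22,R',m_0+3\}$. Follow a maximal extension of the solution in (a) until it is within distance $1$ of $\mathcal A$, and replace $X$ by $(2,m_0)$. This gives a primed state within distance $R_\beta$ of $\mathcal A$. Repeating Steps 1–3 from it produces a complete, unbounded solution, contrary to (b).

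The last assertion follows from the result recalled in Section II, by taking $R$ large. ∎

**Remark 3.12.** The robustness theorem in [5, Section III-E] is stated with one decay function for all compact sets of initial conditions. With zero perturbations, that reading would give (b) for arbitrarily large $R$. Theorem 3.11 shows that the decay function must be allowed to depend on the supervisor, and that the compact sets must lie in the basin of attraction of that supervisor.

## IV. Examples

We revisit Examples 3.3 and 3.4.

### A. Polynomial data and superpolynomial overshoot

Take $\rho(s)=s^3$ in Example 3.3. The vector field has cubic growth, the data have polynomial bounds, and the semi-global overshoot in Remark 3.10 is polynomially bounded.

By Corollary 3.9, a bound $B$ is attainable for large $r$ by a globally regulating output feedback exactly when

$$\frac{\ln B(r)}{\ln r}\to\infty.$$

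For instance, $r^{\ln\ln r}$ is attainable and no power of $r$ is. Theorem 3.11 also applies. For this plant, "semi-global" cannot be replaced by "global" in [5, Theorem 3.5], even if the supervisor and both controllers are redesigned.

### B. A quartic plant and its optimal settling time

Take the amplifier of Example 3.4. The vector field is bounded by a constant times $1+|\xi|^4$, uniformly in $u$.

By Theorem 3.6, every globally regulating output feedback satisfies

$$\mathsf M(r)\ge\exp^{[k]}(r),\qquad\mathsf T(r)\ge\exp^{[k]}(r)$$

for each $k$ and all large $r$. By Corollary 3.9, the number of exponentials in the overshoot can diverge as slowly as we wish. For the settling time, there is a least possible rate.

**Theorem 4.1 (optimal settling time).** *For (4) with the amplifier of Example 3.4, every globally regulating output feedback satisfies*

$$\limsup_{r\to\infty}\frac{\log^*\mathsf T(r)-\log^*r}{\sqrt{\log^*r}}\ge4.\tag{11}$$

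*For a suitable integer $c_0$, the supervisor of Section III-D with $\tau_k^*=E_{(k+1)^2+c_0}$ is globally regulating and satisfies*

$$\log^*\mathsf T(r)\le\log^*r+4\sqrt{\log^*r}+O(1).\tag{12}$$

*If the initial radius $R$ is known, a constant dwell time gives $\log^*\mathsf T(R)\le\log^*R+O(1)$.*

*Proof of (11).* Use the times $t_n$ of Lemma 3.7, and put $g_n=\log^*(e^{t_{n+1}})$. For $Y\ge\max\{N,15\}$,

$$\varphi_N(Y^3)\ge\frac{e^{Y^2-8}-1}{Y}\ge(e^Y)^3.$$

Since $E_2>15$, item 2 of the lemma gives

$$\Lambda_n(r)\ge E_i^3\ \text{ and }\ i\ge\max\{2,g_n\}\quad\Longrightarrow\quad\Lambda_{n+1}(r)\ge E_{i+2}^3.\tag{13}$$

Suppose that (11) fails. Then $\mathsf T(r)<\infty$ for all $r$. For an integer $\ell\ge2$, let $n(\ell)$ be the least $n$ with $g_n>\ell+2n$, or $\infty$ if there is none. Take $r=E_\ell^3\le E_{\ell+1}$. By (13) and induction, $\Lambda_n(r)\ge E_{\ell+2n}^3$ for all $n\le n(\ell)$. Item 1 of the lemma shows that $n(\ell)$ is finite and that

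$$\mathsf T(E_{\ell+1})\ge t_{n(\ell)+1}.$$

Since (11) fails, there is $K\in(0,4)$ such that

$$g_{n(\ell)}\le1+\log^*\mathsf T(E_{\ell+1})\le\ell+K\sqrt\ell\qquad\text{for all large }\ell.\tag{14}$$

Start from a large $\ell_0$, and define $\ell_{j+1}=g_{n(\ell_j)}-2n(\ell_j)$. Then $\ell_{j+1}>\ell_j$, and $g_n\le\ell_{j+1}+2n$ for all $n\le n(\ell_j)$. Hence $n(\ell_{j+1})>n(\ell_j)$, so $n(\ell_j)\ge j$. By (14),

$$0<\ell_{j+1}-\ell_j\le K\sqrt{\ell_j}-2j.$$

With $v_j=\sqrt{\ell_j}$, this gives

$$v_j>\frac{2j}{K},\qquad v_{j+1}-v_j\le\frac{\ell_{j+1}-\ell_j}{2v_j}\le\frac K2-\frac j{v_j}.$$

Thus $\lambda=\limsup_jv_j/j$ is positive and finite, and

$$\lambda\le\limsup_j\,(v_{j+1}-v_j)\le\frac K2-\frac1\lambda.$$

Therefore $K\ge2(\lambda+1/\lambda)\ge4$, a contradiction.

*Proof of the upper bounds.* Let $U=U_0$ when $w<94.5$, and $U=U_1$ otherwise. Within a phase of the supervisor, $w$ is monotone, so the index changes at most once. Between changes, $U$ is nonincreasing. At a change, it is replaced by a value at most $\psi(U)$.

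Also, $3\psi(v)+2\le e^{3v+2}$. During the first $i$ phases of a solution with $|\xi(0)|\le r$, we therefore have

$$|x|^2\le\psi^{[i+1]}(r^2),\qquad W_0,W_1\le\psi^{[i+3]}(r^2)\le\exp^{[i+3]}(3r^2+2).$$

Since $|w|,|p|\le r+100$, there is an integer $c_0$ such that

$$V_0,V_1\le E_{\ell+i+c_0}\quad\text{during the first }i\text{ phases},\qquad\ell:=\log^*r.\tag{15}$$

Increase $c_0$ so that $se^{-s/2}\le\min\{\varepsilon_{1,a},1/4\}$ for all $s\ge E_{c_0}$.

Let $n=\max\{1,\lceil\sqrt\ell\,\rceil\}$. By (15), $V_0,V_1\le\tau_n^*$ during the first $2n+1$ phases. Since $h_1=0$, we have $z=0$ in mode $1$, so the $k$-th phase in that mode lasts exactly $\tau_k^*$. By (9), phase $2n$, if it occurs, ends with $V_1\le\varepsilon_{1,a}$. As in Theorem 3.8, there are at most $2n+1$ phases and the solution converges to zero.

Suppose that a phase in mode $0$ lasts longer than $\tau_n^*$. From that time on, (9) gives $V_0\le3/4$. Then $|\xi|<1$, $h_0=0$ and $z$ decays, so the phase never ends. Consequently,

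$$\mathsf T(r)\le(2n+1)\,\tau_n^*\le E_{(n+1)^2+c_0+1}.$$

Since $(n+1)^2\le\ell+4\sqrt\ell+4$, this proves (12).

If $R$ is known, use the constant dwell time $\tau^*=E_{\log^*R+3+c_0}$. The same argument gives at most three phases and $\mathsf T(R)\le3\tau^*$. ∎

## V. Conclusion

Output-to-state stability of the two closed loops supports semi-global uniting with an overshoot bounded by a fixed composition of the data. In the worst case, global convergence forces an overshoot beyond every such composition, whatever causal output feedback is used. Under condition (E), every bound above that threshold can be met for large initial states. The gap already appears for smooth, forward complete plants of order four with polynomial growth, and for some of them a well-posed closed loop with a compact, globally asymptotically stable attractor at the target is impossible.

The constructions rely on large hidden states being exactly indistinguishable over long intervals. We leave open whether the same lower bounds hold for analytic, observable plants when the feedback must tolerate measurement noise.

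## References

[1] A. R. Teel and N. Kapoor, "Uniting local and global controllers," in *Proc. European Control Conference*, 1997.

[2] C. Prieur, "Uniting local and global controllers with robustness to vanishing noise," *Math. Control Signals Systems*, 14:143–172, 2001.

[3] C. Prieur and A. R. Teel, "Uniting local and global output feedback controllers," *IEEE Trans. Automat. Control*, 56:1636–1649, 2011.

[4] A. Benabdallah and W. Hdidi, "Improving the performance of semiglobal output controllers for nonlinear systems," *Kybernetika*, 53:296–330, 2017.

[5] R. G. Sanfelice and C. Prieur, "Robust supervisory control for uniting two output-feedback hybrid controllers with different objectives," *Automatica*, 49:1958–1969, 2013. Numbering follows arXiv:1308.3916.

[6] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Systems Control Lett.*, 29:279–290, 1997.

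[7] A. R. Teel and L. Praly, "Global stabilizability and observability imply semi-global stabilizability by output feedback," *Systems Control Lett.*, 22:313–325, 1994.

[8] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres, "Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback," arXiv:2401.07587, 2024.

[9] F. Mazenc, L. Praly, and W. P. Dayawansa, "Global stabilization by output feedback: examples and counterexamples," *Systems Control Lett.*, 23:119–125, 1994.

[10] M. Della Rossa and A. Tanwani, "Instability of dwell-time constrained switched nonlinear systems," *Systems Control Lett.*, 162, 2022.

[11] C. De Persis, R. De Santis, and A. S. Morse, "Switched nonlinear systems with state-dependent dwell-time," *Systems Control Lett.*, 50:291–302, 2003.

[12] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. Conference on Learning Theory*, 2021.

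[13] H. Sun and A. Jadbabaie, "Online learning for supervisory switching control," arXiv:2603.14762, 2026.

[14] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems Control Lett.*, 6:87–91, 1985.

[15] M. Blum, "A machine-independent theory of the complexity of recursive functions," *J. ACM*, 14:322–336, 1967.

[16] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.
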